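# The Optimal Trade-Off Between Robust Sparse Recovery and the Grouping Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many measurements the grouping effect costs in compressed sensing. Ahsen, Challapalli and Vidyasagar showed that the CLOT norm, a weighted arithmetic mean of the $\ell_1$- and $\ell_2$-norms, both recovers sparse vectors and gives similar coefficients to highly correlated columns. Their bound is relative to the Euclidean norm of the solution, so it weakens as a cluster of correlated columns grows. We ask instead for a bound relative to the largest coefficient, with a constant $L$.

It is shown that, for $1\le L\le\log(en/k)$, *every* convex regularizer with this property needs at least of order
$$L\,k\,(n/k)^{1/L}$$
measurements to recover all $k$-sparse vectors in $\mathbb R^n$, whatever the measurement matrix. This bound is attained, up to an absolute constant and with robust recovery, by the convex envelope of a weighted *geometric* mean of the two norms. CLOT itself needs $n/L^2$ measurements. Thus the measurement count of LASSO is compatible with $L$ of order $\log(en/k)$, and with no smaller order.

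## 1 Introduction

We first recall the two properties that are to be traded against each other, and then state the question.

### 1.1 Sparse Regression and the Grouping Effect

Throughout, $n\ge2$, and a **regularizer** is a convex function $\mathcal R:\mathbb R^n\to\mathbb R$ such that $\mathcal R(z)>\mathcal R(0)$ for all $z\ne0$. Its sublevel sets are therefore bounded. No symmetry or homogeneity is assumed. Given $A\in\mathbb R^{m\times n}$, a nonzero $y\in\mathbb R^m$ and $\lambda>0$, the regression estimate is
$$\hat x\in\operatorname*{argmin}_z\ \|y-Az\|_2^2+\lambda\mathcal R(z).\tag{1}$$
LASSO [2] uses $\|z\|_1$, and the Elastic Net (EN) [3] uses $(1-\mu)\|z\|_1+\mu\|z\|_2^2$. The CLOT formulation of [1] uses
$$\|z\|_{C,\mu}=(1-\mu)\|z\|_1+\mu\|z\|_2 .\tag{2}$$

Suppose the columns $a_i$ of $A$ have unit length, and define
$$\rho_{ij}:=a_i^\top a_j,\qquad \kappa:=\|A^\top(y-A\hat x)\|_\infty/\|y\|_2 .$$
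The number $\kappa$ measures the level of penalization, independently of how $\mathcal R$ is scaled. For a nonzero LASSO solution it equals $\lambda/(2\|y\|_2)$. By [1, Theorem 5], a CLOT solution with $\hat x_i\hat x_j>0$ satisfies
$$\kappa\,|\hat x_i-\hat x_j|\le\mu^{-1}\sqrt{2(1-\rho_{ij})}\ \|\hat x\|_2 .\tag{3}$$
Inequalities of this type originate in [3] and are called the grouping effect.

### 1.2 Compressed Sensing

Let $[n]=\{1,\dots,n\}$, let $\mathbf 1_S$ be the indicator vector of $S\subseteq[n]$, and let $x_S$ be $x$ with the entries outside $S$ set to zero. Write $\Sigma_k$ for the set of $k$-sparse vectors, and $\sigma_k(x)$ for the $\ell_1$-distance from $x$ to $\Sigma_k$. Given $y=Ax+\eta$ with $\|\eta\|_2\le\epsilon$, the decoder is
$$\hat x\in\operatorname*{argmin}_z\ \mathcal R(z)\quad\text{s.t.}\quad\|Az-y\|_2\le\epsilon.\tag{4}$$

**Definition 1.** The pair $(A,\mathcal R)$ achieves **robust sparse recovery of order $k$** if there are constants $C,D$ such that always $\|\hat x-x\|_2\le C\sigma_k(x)/\sqrt k+D\epsilon$. It **recovers $\Sigma_k$** if each $x\in\Sigma_k$ minimizes $\mathcal R(z)$ subject to $Az=Ax$, not necessarily uniquely.

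The first property implies the second. For the $\ell_1$-norm, of order $k\log(en/k)$ measurements are sufficient [4]. They are also necessary: by [5, Lemma 2.4], if $m<n$, $r<n/2$ and $(A,\|\cdot\|_1)$ recovers $\Sigma_{2r}$, then $m\ge r\log(n/4r)/\log 9$.

Recall also that $A$ has the restricted isometry property (RIP) of order $r$ with constant $\delta$ if $(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$ for all $z\in\Sigma_r$.

### 1.3 Motivation and Contributions of the Paper

It is proved in [1] that EN cannot achieve robust sparse recovery with $m<n/4$, while CLOT with small $\mu$ does so under an RIP of order proportional to $k$. Together with (3), this suggests that grouping costs nothing.

However, $\|\hat x\|_2$ can be $\sqrt n$ times the largest coefficient. Hence (3) says little about large clusters of correlated variables, where grouping is most wanted. In Section 3, CLOT discards 2,000 columns that have correlation $0.99$ with the columns it selects. We therefore compare differences of coefficients with the size of the coefficients themselves.

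**Definition 2.** A regularizer has the **uniform grouping effect with constant $L$** if every solution of (1), for every $m$, every $A$ with unit columns, and all $y\neq0$ and $\lambda>0$, satisfies
$$\kappa\,|\hat x_i-s\hat x_j|\le L\sqrt{2(1-s\rho_{ij})}\ \|\hat x\|_\infty,\qquad i\ne j,\ s=\pm1 .\tag{5}$$

The sign $s$ accounts for negatively correlated columns. Ridge regression has $L=1$, which is the least possible value, and LASSO has no finite $L$.

The question is: *given $L$, how few measurements allow sparse recovery, and which regularizer should be used?* Define
$$M(n,k,L):=\bar L\,k\,(n/k)^{1/\bar L},\qquad \bar L:=\min\{L,\log(en/k)\}.\tag{6}$$
For $2\le k<n$ and $L\ge1$, we prove the following.

- CLOT needs $m\ge n/L^2$. For fixed $L$ it is thus no more compressive than EN.
- Every regularizer needs $m\ge M(n,k,L)/540$.
- A norm that we call GLOT (Geometric L-One and Two) achieves robust sparse recovery with $O(M(n,k,L))$ measurements.

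For example, at $L=2$ the optimal number of measurements is of order $\sqrt{kn}$.

Apart from [1], the closest earlier work concerns OSCAR [6] and the ordered weighted $\ell_1$ (OWL) norms. Figueiredo and Nowak [7] show that these norms tie the coefficients of sufficiently correlated columns exactly, and that replicated columns cost no extra measurements. Their correlation threshold tends to one as $n$ grows, and we show below that every OWL norm has $L\ge n-1$.

Optimal convex regularizers, without a grouping requirement, are studied in [8]. Obstructions to combining sparsity with a second signal structure appear in [9], and obstructions to combining it with algorithmic stability appear in [10]. We know of no earlier lower bound on $m$ in terms of the strength of grouping. Borrowed techniques are credited where they are used.

## 2 Main Theoretical Results

Section 2.1 restates Definition 2 in terms of subgradients. Section 2.2 gives the lower bounds. Section 2.3 defines GLOT and proves its grouping property, and Section 2.4 shows that it attains the general lower bound.

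### 2.1 Characterization of the Uniform Grouping Effect

From now on $\theta:=1/L$.

**Lemma 1.** *A regularizer has the uniform grouping effect with constant $L$ if and only if*
$$|x_i-sx_j|\,\|u\|_\infty\le L\,|u_i-su_j|\,\|x\|_\infty\tag{7}$$
*for all $x$, all $u\in\partial\mathcal R(x)$, all $i\ne j$ and $s=\pm1$. In that case, if $x_i\neq sx_j$, then projecting $x$ orthogonally onto $\{z:z_i=sz_j\}$ strictly decreases $\mathcal R$. Moreover, for $x\ne0$ and $u\in\partial\mathcal R(x)$,*
$$(x_i-sx_j)(u_i-su_j)\ge\theta\frac{\|u\|_\infty}{\|x\|_\infty}(x_i-sx_j)^2,\tag{8}$$
$$\operatorname{sign}(x_i)u_i-|u_j|\ge\theta\frac{\|u\|_\infty}{\|x\|_\infty}(|x_i|-|x_j|)\quad\text{if }|x_i|>|x_j|,\tag{9}$$
$$u^\top x\ge\theta\frac{\|u\|_\infty}{\|x\|_\infty}\|x\|_2^2 .\tag{10}$$

**Proof:** A vector $\hat x$ solves (1) exactly when $(2/\lambda)A^\top(y-A\hat x)\in\partial\mathcal R(\hat x)$. Comparison with $z=0$ gives $\|y-A\hat x\|_2\le\|y\|_2$. Since $\|a_i-sa_j\|_2^2=2(1-s\rho_{ij})$, Schwarz' inequality shows that (7) implies (5).

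Conversely, fix $x,u,i,j,s$. Put $s_j=s$, and $s_l=1$ for $l\neq j$. For small $t>0$ take $m=2$, $\lambda=2$ and
$$a_l=\big(tu_l,\ s_l\sqrt{1-t^2u_l^2}\big)^\top,\qquad y=Ax+(1/t,0)^\top .$$
Then $A^\top(y-Ax)=u$, so $x$ solves (1). Also $\|y\|_2\|a_i-sa_j\|_2\to|u_i-su_j|$ as $t\to0$. Thus (5) implies (7).

Now assume (7), and minimize $\mathcal R$ on the line $x+t(e_i-se_j)$. At a minimizer $z$ there is a subgradient $v$ with $v_i=sv_j$. If $v\ne0$, then (7) gives $z_i=sz_j$. If $v=0$, then $z=0$, and the same conclusion holds. So the unique minimizer is the stated projection, which corresponds to $t_0=-(x_i-sx_j)/2$.

If $t_0\ne0$, then $0>\mathcal R(z)-\mathcal R(x)\ge t_0(u_i-su_j)$. Hence $u_i-su_j$ has the sign of $x_i-sx_j$, and (7) gives (8). When $|x_i|>|x_j|$ this sign is $\operatorname{sign}(x_i)$, and choosing $s$ with $\operatorname{sign}(x_i)su_j=|u_j|$ gives (9). Finally, summing (8) over $i<j$ and both signs gives $2(n-1)$ times (10). $\square$

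Taking $x=e_1$ in (9) confirms that $L\ge1$. The lemma also settles several familiar cases.

- EN with $\mu<1$ has no finite $L$. To see this, take $x=t(2e_1+e_2)$ and let $t\to0$.
- The sparse group LASSO with two or more groups has no finite $L$. Take $x=2e_i+e_j$ with $i,j$ in different groups, so that $u_i=u_j$.
- An OWL norm with weights $w_1\ge\dots\ge w_n\ge0$ has gradient $w$ wherever $x_1>\dots>x_n>0$. Letting $x\to\mathbf 1_{[i]}$ in (7) gives $w_1\le L(w_i-w_{i+1})$. Summing over $i$ gives $L\ge n-1$.

### 2.2 Lower Bounds on the Number of Measurements

We use a rank inequality. For $k=1$ it is the entrywise power argument of Welch [11] and Alon [12]. Here that argument is applied to products over $k$-element sets.

**Lemma 2.** *Let $V\subseteq\mathbb R^n$ be a subspace of dimension at most $m$, and let $d\ge1$ be an integer. Suppose that for each $k$-element set $S$ there is a $u^S\in V$ that equals $1$ on $S$ and satisfies $\frac1n\sum_j(u_j^S)^{2d}\le\beta$. Then*
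$$\binom{m+dk-1}{dk}\ge\beta^{-k}.$$

**Proof:** Define a square matrix, indexed by $k$-element sets, by $W_{S,T}=\prod_{j\in T}(u^S_j)^d$. Each column lists the values, at the points $u^S$, of a homogeneous polynomial of degree $dk$ on $V$. Therefore $\operatorname{rank}W\le\binom{m+dk-1}{dk}$.

The diagonal entries are $1$. The sum of squares of row $S$ is the $k$-th elementary symmetric function of the numbers $(u^S_j)^{2d}$. By Maclaurin's inequality it is at most $\binom nk\beta^k$. Now apply $(\operatorname{tr}W)^2\le\operatorname{rank}(W)\|W\|_F^2$, which holds for every square matrix. $\square$

**Theorem 1.** *Suppose the CLOT norm (2) has the uniform grouping effect with constant $L$, and $(A,\|\cdot\|_{C,\mu})$ recovers $\Sigma_1$. Then*
$$m\ge\frac{n}{1+(L-1)^2}\ge\frac n{L^2}.$$

**Proof:** Let $x=\mathbf 1_{[n]}-te_n$ with $0<t<1$. The gradient at $x$ is $(1-\mu)\mathbf 1_{[n]}+\mu x/\|x\|_2$. Applying (7) with $i=1$, $j=n$, $s=1$ gives $(1-\mu)\|x\|_2\le(L-1)\mu$. Letting $t\to0$, we get $(1-\mu)\sqrt n\le L-1$.

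Since $e_i$ is recovered, the row space of $A$ contains a subgradient at $e_i$. Its $i$-th entry is $1$, and its other entries are at most $1-\mu$ in magnitude. Apply Lemma 2 with $k=d=1$ and $\beta=(1+(L-1)^2)/n$. $\square$

The next theorem applies to all regularizers.

**Theorem 2.** *Let $2\le k<n$ and $A\in\mathbb R^{m\times n}$. Suppose $\mathcal R$ has the uniform grouping effect with constant $L$, and $(A,\mathcal R)$ recovers $\Sigma_k$. Then*
$$m\ge M(n,k,L)/540 .$$

The proof is given in the Appendix. Grouping makes it cheaper to spread a vector over one more coordinate, and these savings multiply as the support grows from $k$ to $n$. The subgradients that certify recovery must therefore decay like a power. By Lemma 2, a subspace of small dimension cannot contain them all.

### 2.3 Grouping Property of the GLOT Formulation

For $0<\theta\le1$ let $G(z):=\|z\|_1^{1-\theta}\|z\|_2^{\theta}$. The **GLOT norm** is the largest norm lying below $G$, namely
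$$N_\theta(x):=\min\Big\{\sum_lG(z^l):\ x=\sum_lz^l\Big\}.\tag{11}$$
The minimum is over finite decompositions. It is attained because the set $\{G\le1\}$, and hence its convex hull, is compact.

This construction is classical in interpolation theory [13], where it yields an equivalent norm on the Lorentz space $(\ell_1,\ell_2)_{\theta,1}$. The choice among equivalent norms matters here, because the usual Lorentz norm is an OWL norm.

With $1/p=1-\theta/2$, Hölder's inequality gives $\|z\|_p\le G(z)$. Hence
$$n^{-\theta/2}\|z\|_1\le\|z\|_p\le N_\theta(z)\le G(z).\tag{12}$$
For $\theta<1$, the weighted arithmetic-geometric mean inequality shows that $G$ is a minimum of rescaled CLOT norms:
$$G(z)=\min_{\tau>0}\big[\tau\|z\|_1+B(\tau)\|z\|_2\big],\qquad B(\tau):=\theta\Big(\frac{1-\theta}{\tau}\Big)^{L-1}.\tag{13}$$
For $z\ne0$, the minimizing $\tau$ satisfies $\tau\|z\|_1=(L-1)B(\tau)\|z\|_2$.

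Let $\mathcal S_\tau(u)_i:=\operatorname{sign}(u_i)(|u_i|-\tau)_+$ denote soft thresholding. The dual ball of the bracketed norm in (13) is the sum of a cube and a Euclidean ball. So the dual unit ball of $N_\theta$ is
$$K=\{u:\ u^\top z\le G(z)\ \ \forall z\}=\{u:\ \|\mathcal S_\tau(u)\|_2\le B(\tau)\ \ \forall\tau>0\}.\tag{14}$$

**Theorem 3.** *For every $n$, the norm $N_\theta$ has the uniform grouping effect with constant $L=1/\theta$.*

**Proof:** We verify (7). This is immediate if $\theta=1$ or $x=0$, so assume otherwise. Let $u\in\partial N_\theta(x)$, that is, $u\in K$ and $u^\top x=N_\theta(x)$. Take an optimal decomposition $x=\sum_lz^l$ with nonzero terms. Since $u^\top z^l\le G(z^l)$ for each $l$ and the sums agree, equality holds for each $l$.

Fix one term $z$, and let $\tau$ attain the minimum in (13). The bracketed norm dominates the linear function defined by $u$, with equality at $z$. Hence $u$ is a subgradient of that norm at $z$:
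$$u\in\tau\,\partial\|z\|_1+\beta z,\qquad\beta:=B(\tau)/\|z\|_2 .$$
It follows that $\beta z=\mathcal S_\tau(u)$ and $\|u\|_\infty=\tau+\beta\|z\|_\infty$. The choice of $\tau$ gives
$$\tau=(L-1)\beta\,\frac{\|z\|_2^2}{\|z\|_1}\le(L-1)\beta\|z\|_\infty ,$$
so $\|u\|_\infty\le L\beta\|z\|_\infty$. Soft thresholding is odd and $1$-Lipschitz, so $\beta|z_i-sz_j|\le|u_i-su_j|$. Therefore
$$|z_i-sz_j|\,\|u\|_\infty\le L\,|u_i-su_j|\,\|z\|_\infty .$$

Every $z^l$ is a positive multiple of a soft thresholding of $u$. At an index where $|u_i|$ is largest, all the $z^l$ therefore attain their largest magnitude, with a common sign. Hence $\sum_l\|z^l\|_\infty=\|x\|_\infty$, and summing the last display over $l$ gives (7). $\square$

### 2.4 Robust Sparse Recovery of the GLOT Formulation

The GLOT norm is not additive over disjoint supports. We use instead the size of its subdifferential at sparse vectors, an idea developed for general norms by Lecué and Mendelson [14].

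**Lemma 3.** *If $x$ is supported on a nonempty set $S$, then for all $h$,*
$$N_\theta(x+h)\ge N_\theta(x)+\tfrac12N_\theta(h)-\tfrac52|S|^{(1-\theta)/2}\|h\|_2 .$$

**Proof:** For $\theta=1$ this follows from the triangle inequality. Let $\theta<1$ and $b=|S|^{(1-\theta)/2}$. Every $v\in K$ satisfies $\|v_S\|_2^2\le G(v_S)\le b\|v_S\|_2$, so $\|v_S\|_2\le b$.

Choose $u,v\in K$ with $u^\top x=N_\theta(x)$ and $v^\top h=N_\theta(h)$. By (14) we may replace $u$ by $u_S$, so that $\|u\|_2\le b$. Define $\tau_0$ by $B(\tau_0)=2b$. Let $\bar v$ vanish on $S$, and let it equal $v$ clipped to $[-\tau_0,\tau_0]$ elsewhere. Then
$$\|v-\bar v\|_2\le\|v_S\|_2+\|\mathcal S_{\tau_0}(v)\|_2\le3b.$$

We claim that $u+\bar v/2\in K$. The two summands have disjoint supports. If $\tau\ge\tau_0$, then $\mathcal S_\tau(u+\bar v/2)=\mathcal S_\tau(u)$. If $\tau<\tau_0$, then $B(\tau)>2b$, and
$$\|\mathcal S_\tau(u+\bar v/2)\|_2\le\|u\|_2+\tfrac12\|\mathcal S_\tau(v)\|_2\le b+\tfrac12B(\tau)\le B(\tau).$$
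This proves the claim. Consequently
$$N_\theta(x+h)\ge(u+\bar v/2)^\top(x+h)=N_\theta(x)+\tfrac12N_\theta(h)+u^\top h-\tfrac12(v-\bar v)^\top h,$$
and Schwarz' inequality completes the proof. $\square$

**Theorem 4.** *Let $L\ge1$, $\theta=1/L$ and $1\le k\le n$. Suppose that one of the following holds.*

*(a) $A$ has the RIP of order $r\ge48^2k(n/k)^{1/L}$ with constant $3/5$.*

*(b) $A$ has independent $\mathcal N(0,1/m)$ entries, and $m\ge2^{13}Lk(n/k)^{1/L}$.*

*Then every solution of (4) with $\mathcal R=N_\theta$ satisfies*
$$\|\hat x-x\|_2\le\frac{\sigma_k(x)}{2\sqrt k}+16\epsilon,\qquad\|\hat x-x\|_1\le(n/k)^{\theta/2}\big(8\sigma_k(x)+128\sqrt k\,\epsilon\big).\tag{15}$$
*In case (b) this holds with probability at least $1-e^{-m/32}$, simultaneously for all $x$, $\eta$ and $\epsilon$.*

**Proof:** Put $b=k^{(1-\theta)/2}$. We first show that
$$\|h\|_2\le4\|Ah\|_2+\frac{N_\theta(h)}{16b}\qquad\forall h\in\mathbb R^n .\tag{16}$$

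In case (a), split $h$ into blocks $h^0,h^1,\dots$ of $r$ entries each, in order of decreasing magnitude. Then $\sum_{l\ge1}\|h^l\|_2\le\|h\|_1/\sqrt r$. The RIP gives
$$\sqrt{2/5}\,\|h^0\|_2\le\|Ah\|_2+\sqrt{8/5}\,\|h\|_1/\sqrt r.$$
Hence $\|h\|_2\le2\|Ah\|_2+3\|h\|_1/\sqrt r$, and (16) follows from (12).

In case (b) we use Gordon's theorem, following [15]. It states [4, Theorem 9.21] that, for a set $T$ of unit vectors and a standard Gaussian vector $g$, with probability at least $1-e^{-t^2/2}$,
$$\inf_{h\in T}\sqrt m\,\|Ah\|_2\ge\frac m{\sqrt{m+1}}-\mathbb E\sup_{h\in T}g^\top h-t .$$
Take $T=\{h:\|h\|_2=1,\ N_\theta(h)\le16b\}$. The exponent conjugate to $p$ is $2L$, so (12) gives
$$\mathbb E\sup_{h\in T}g^\top h\le16b\,\mathbb E\|g\|_{2L}\le16b\sqrt{2L}\,n^{\theta/2}\le\sqrt m/4 .$$
With $t=\sqrt m/4$ we obtain $\|Ah\|_2\ge1/4$ on $T$. For unit vectors outside $T$, the last term of (16) already exceeds $1$. This proves (16).

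Now let $h=\hat x-x$, and let $S$ index the $\min\{2k,n\}$ entries of $x$ that are largest in magnitude. Then $\|x_{S^c}\|_1\le\sigma_k(x)$ and $\|x_{S^c}\|_\infty\le\sigma_k(x)/k$. Hence $\|x_{S^c}\|_2\le\sigma_k(x)/\sqrt k$ and $N_\theta(x_{S^c})\le k^{-\theta/2}\sigma_k(x)$. Since $N_\theta(\hat x)\le N_\theta(x)$, we have
$$N_\theta(x_S+h)\le N_\theta(x_S)+2N_\theta(x_{S^c}).$$
Applying Lemma 3 to $x_S$, and using $5\sqrt2<8$, gives
$$N_\theta(h)/b\le8\|h\|_2+4\sigma_k(x)/\sqrt k .\tag{17}$$
Substituting (17) and $\|Ah\|_2\le2\epsilon$ into (16) gives the first bound in (15). The second then follows from (17) and (12). $\square$

Applying Theorems 3 and 4 with $\bar L$ in place of $L$, and combining them with Theorem 2, answers the question of Section 1.3.

**Corollary.** *For all $2\le k<n$ and $L\ge1$, consider the least $m$ for which some regularizer having the uniform grouping effect with constant $L$ achieves robust sparse recovery of order $k$. This $m$ lies between $M(n,k,L)/540$ and $\lceil2^{13}M(n,k,L)\rceil$.*

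In particular, $m=O(k\log(en/k))$ is possible if and only if $L$ is at least of order $\log(en/k)$. At $L=\log(en/k)$, GLOT needs only an RIP of order $O(k)$. With the same number of measurements, Theorem 1 forces the constant of CLOT to be at least of order $\sqrt{n/(k\log(en/k))}$.

## 3 A Numerical Example

The following example can be worked by hand. Let the first $n/2$ columns of $A$ equal a unit vector $a$, and let the others equal a unit vector $a'$, where $a^\top a'=\rho\in(0,1)$. Take $y=a$. The CLOT solution with $\mu>0$ and the GLOT solution are both constant on each half. Let $\alpha$ and $\alpha'$ be the total weights on the two halves.

For CLOT, put $c=1-\mu+\mu\sqrt{2/n}$. The optimality conditions hold at $\alpha=(1-\lambda c/2)_+$, $\alpha'=0$ whenever $\rho c\le1-\mu$. With $n=4000$ and $\mu=0.2$, the values used in the recovery experiment of [1], this covers all $\rho\le0.994$. So at $\rho=0.99$, the second half receives zero weight along the entire solution path.

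For GLOT, the correlations of $a$ and $a'$ with the residual differ by $(1-\rho)(1-\alpha+\alpha')$. By (8), this forces $0\le\alpha-\alpha'\le1$. For a nonzero solution, (7) then gives
$$\frac{\alpha-\alpha'}{\max\{|\alpha|,|\alpha'|\}}\le\frac{L(1-\rho)}\kappa .$$
Take $L=8.2$, which is about $\log(en/k)$ for $n=4000$ and $k=3$. At $\rho=0.99$, all the coefficients agree to within $17\%$ whenever $\kappa\ge1/2$.

## 4 Discussion and Concluding Remarks

We have found, up to absolute constants, the number of measurements that a convex regularizer needs for each strength of uniform grouping. It interpolates between $n$ for ridge regression and $k\log(en/k)$ for LASSO. The two norms combined in [1] are enough to attain it, provided their geometric mean is used. The constants have not been optimized, and the practical performance of GLOT has not been tested.

Theorem 2 concerns a fixed regularizer, although $\lambda$ may be tuned in any way. It does not cover procedures that change the shape of the regularizer after seeing the data, and this restriction matters. Lai and Yin [16] show that $\|z\|_1+\|z\|_2^2/(2\alpha)$ recovers a $k$-sparse $x$, under an RIP of order $2k$, once $\alpha\ge10\|x\|_\infty$. At points where $\alpha=10\|x\|_\infty$, this function satisfies (7) with $L=11$. Theorem 2 shows that, for large $n/k$, no single convex function behaves in this way at all points. We have not settled the case of nonconvex regularizers.

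Finally, the description (14) is suitable for computation. After sorting the magnitudes $|u_i|$, the function $\|\mathcal S_\tau(u)\|_2^2$ is piecewise quadratic in $\tau$. Maximizing $\tau^{2L-2}\|\mathcal S_\tau(u)\|_2^2$ then requires one quadratic equation per piece. So membership in $K$ can be tested, and a violated constraint found, in $O(n\log n)$ operations.

## Appendix: Proof of Theorem 2

**Proof:** We twice use the following fact. If $z(t)$ is a piecewise smooth path, then $\mathcal R(z(t))$ is Lipschitz. For almost every $t$, its derivative equals $v^\top z'(t)$ for every $v\in\partial\mathcal R(z(t))$.

*Step 1: certificates of recovery.* Fix a $k$-element set $S$, and a vector $x$ with entries $\pm1$ on $S$ and zero elsewhere. Let
$$H=\{z:\ \operatorname{supp}z\subseteq S,\ x^\top z=k\}.$$
For distinct $i,j\in S$ and $s=x_ix_j$, the projection in Lemma 1 maps $H$ into itself. Hence a minimizer of $\mathcal R$ on $H$ has all the $x_iz_i$, $i\in S$, equal. It must therefore be $x$.

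Since $\Sigma_k$ is recovered, $x$ also minimizes $\mathcal R$ on the affine space $H+\ker A$. So some $v\in\partial\mathcal R(x)$ is orthogonal to both $\ker A$ and $H-x$. Thus $v$ lies in the row space $V$ of $A$, and $v_S$ is a multiple of $x$. The multiple is positive because $v^\top x\ge\mathcal R(x)-\mathcal R(0)>0$. Rescaling and using (9), we obtain a $u\in V$ such that
$$u_S=x,\qquad\|u\|_\infty=1,\qquad\mathcal R(z)\le\mathcal R(x)\ \Rightarrow\ u^\top z\le k .\tag{18}$$

Such a $u$ exists for every support and sign pattern. Therefore $m\ge k$, and $(A,\|\cdot\|_1)$ recovers $\Sigma_k$. If $m<n$, the result of [5] quoted in Section 1.2, with $r=\lfloor k/2\rfloor\ge k/3$, gives $k\log(n/2k)\le7m$. Adding $k\log(2e)\le2m$, we get
$$k\log(en/k)\le9m .\tag{19}$$
This holds trivially if $m\ge n$.

In the next two steps we bound the magnitudes of the entries of $u$. Condition (7) is invariant under signed permutations of the coordinates. So we may assume there that $x=\mathbf 1_{[k]}$ and $u_1\ge\dots\ge u_n\ge0$.

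*Step 2: power decay.* Let $k\le r<n$ and $c>0$. For $0\le t\le1$ define
$$\phi(t)=1-\theta(1-t),\qquad\gamma(t)=c\exp\Big(-\frac1r\int_0^t\phi\Big),\qquad z(t)=\gamma(t)\,(\mathbf 1_{[r]}+te_{r+1}).$$
Let $0<t<1$ and $v\in\partial\mathcal R(z(t))$, and let $\nu$ be the mean of $v_1,\dots,v_r$. Averaging (9) over $i\le r$ gives
$$\nu-|v_{r+1}|\ge\theta(1-t)\|v\|_\infty\ge\theta(1-t)\nu,$$
that is, $|v_{r+1}|\le\phi(t)\nu$. Since $0\le t\phi(t)/r\le1$,
$$\frac{v^\top z'(t)}{\gamma(t)}=-\phi(t)\nu+\Big(1-\frac{t\phi(t)}r\Big)v_{r+1}\le0 .$$
So $\mathcal R$ does not increase along the path. As $\int_0^1\phi=1-\theta/2$, this says that
$$\mathcal R\big(c\,e^{-(1-\theta/2)/r}\,\mathbf 1_{[r+1]}\big)\le\mathcal R\big(c\,\mathbf 1_{[r]}\big).$$
By induction, $\mathcal R(c_r\mathbf 1_{[r]})\le\mathcal R(x)$ for $k\le r\le n$, where
$$c_r:=\exp\Big(-(1-\theta/2)\sum_{l=k}^{r-1}\frac1l\Big)\ge e^{-1/2}(k/r)^{1-\theta/2}.$$
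Here we used $\sum_{l=k}^{r-1}1/l\le1/k+\log(r/k)$ and $k\ge2$. Now (18) gives $c_r\,r\,u_r\le k$, and therefore
$$u_r^2\le e\,(k/r)^\theta .\tag{20}$$
This also holds for $r<k$, where $u_r=1$.

*Step 3: a Euclidean bound.* This step is needed only when $L<2$. Put $w_j=\max\{1,\sqrt n\,u_j/\|u\|_2\}$. Then $\|w\|_2^2\le2n$ and $u^\top w\ge\sqrt n\|u\|_2$. For $1\le t\le\|w\|_\infty$, define
$$w(t)_j=\min\{w_j,t\},\qquad z(t)=c_n\big(\sqrt n/\|w(t)\|_2\big)^Lw(t).$$
Note that $z(1)=c_n\mathbf 1_{[n]}$ and $\|w(t)\|_\infty=t$. Let $T=\{j:w_j>t\}$. For all but finitely many $t$, the derivative $z'(t)$ is a positive multiple of
$$\mathbf 1_T-\frac{Lt|T|}{\|w(t)\|_2^2}\,w(t).$$
For $v\in\partial\mathcal R(z(t))$, inequality (10) gives $v^\top w(t)\ge\theta\|v\|_\infty\|w(t)\|_2^2/t$. Also $v^\top\mathbf 1_T\le|T|\|v\|_\infty$. Hence $v^\top z'(t)\le0$.

Applying (18) at the end of the path gives $c_n2^{-L/2}\sqrt n\|u\|_2\le k$. Therefore
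$$\|u\|_2^2/n\le2^Le\,(k/n)^\theta .\tag{21}$$

*Step 4: the dimension count.* Let $d=\max\{1,\lfloor L/2\rfloor\}$, so that $d\ge L/4$. If $L\ge2$, then $d\theta\le1/2$, and (20) gives
$$\frac1n\sum_ru_r^{2d}\le\frac{e^d(k/n)^{d\theta}}{1-d\theta}\le2e^d(k/n)^{d\theta}.$$
If $L<2$, then $d=1$ and we use (21) instead. In both cases, the certificates for the vectors $x=\mathbf 1_S$ satisfy the hypothesis of Lemma 2 with $\beta=\big(4e(k/n)^\theta\big)^d$. Since $\binom{m+dk-1}{dk}\le\big(e(1+m/(dk))\big)^{dk}$, it follows that
$$1+\frac m{dk}\ge\frac{(n/k)^\theta}{4e^2}\ge\frac{(n/k)^\theta}{30}.\tag{22}$$

If $(n/k)^{1/\bar L}\le60$, then (19) gives $M(n,k,L)\le60k\log(en/k)\le540m$. Otherwise $\bar L=L$, because $(n/k)^{1/\log(en/k)}\le e$. Then (22) gives $m\ge dk(n/k)^\theta/60\ge M(n,k,L)/240$. $\square$

**Remark.** The power law is not caused by the linear form of (5). Let $\omega$ be any increasing bijection of $[0,\infty)$, and suppose only that nonzero solutions satisfy
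$$|\hat x_i-s\hat x_j|\le\omega\big(\sqrt{2(1-s\rho_{ij})}/\kappa\big)\,\|\hat x\|_\infty .$$
The proof of Lemma 1 again gives the statement about projections. It also gives (9), with right side $\|u\|_\infty\,\omega^{-1}\big((|x_i|-|x_j|)/\|x\|_\infty\big)$. Step 2 with $\phi(t)=1-\omega^{-1}(1-t)$ then yields (20) with exponent $\theta_0=2\int_0^1\omega^{-1}>0$. Since Step 3 is not needed for $L\ge2$, the conclusion of Theorem 2 holds with $L=\max\{2,1/\theta_0\}$. Thus every such modulus that is independent of $n$ costs a positive power of $n/k$.
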